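\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\newtheorem{asp}{Assumption}

\begin{document}

\title{Seeking Nash Equilibrium Among Selfish Agents Under Strategically Delayed Information Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether selfish agents would follow a Nash equilibrium (NE) seeking algorithm when each of them may play any strategy and may disclose any of his last $T+1$ strategies in place of the current one.
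The games are smooth and unconstrained, disclosures cannot be forged, and the agents have a known common discount factor $\delta$.
An estimation mechanism is called self-enforcing if no single agent gains by deviating once play rests at the NE.
For games with $q$-contractive best responses, we characterize the self-enforcing linear mechanisms up to a factor independent of $\delta$ and $T$.
Their transfer functions, written in the lag variable, must vanish at $\delta$ and must be of order at most $N^{-1/2}$ on the circle of radius $\sqrt\delta$, where $N=1+\delta+\cdots+\delta^T$.
The recent consensus-based algorithm for delayed information exchange violates the first condition on every graph.
We design a two-tap estimator that is self-enforcing, converges exponentially, and makes the gain from any deviation at most quadratic in the recent error.
It also applies to smooth strongly monotone games.
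For contractive best responses, finite $T$ and a sufficiently long lag, play converges to the NE even if any number of agents optimize at every stage against the assumed obedience of the others.
Finally, with transmission delay $\tau$, the best worst-case convergence exponent of a self-enforcing linear mechanism is asymptotic to $\ln(1/q)/\max\{\tau,\ln N/\ln(1/\delta)\}$ as $N\to\infty$, and the proposed estimator attains it.
\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{on-cooperative} games describe agents who pursue their own payoffs, and a Nash equilibrium (NE) is a strategy profile that none of them wishes to leave alone.
Since an agent usually knows only his own payoff function, the NE has to be found by repeated play and communication.
Many seeking algorithms serve this purpose, for instance those based on payoff measurements \cite{Frihauf2012} and those in which agents estimate each other's strategies over a graph \cite{Ye2017,Bianchi2020}.

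The exchanged information is often outdated.
Jiang, Yan, Yue and Wu \cite{Jiang2026} studied agents who best respond to consensus estimates built from delayed messages, and gave learning-rate conditions for convergence in diagonally dominant quadratic games.
They also observed that a delay need not come from the network: a selfish agent may prefer to show an old strategy and conceal the present one.
In their analysis, however, the delay is a fixed parameter and every agent follows the prescribed update.
If the delay is the choice of a selfish agent, convergence under obedience is not enough.
One needs to know whether the choice can be used for profit, whether an estimation mechanism can remove that profit, and how much speed this costs.

It is well understood that learners can be exploited.
A patient agent who faces myopic or no-regret opponents can secure nearly his Stackelberg payoff \cite{Fudenberg1989,Deng2019}.
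Steady states of discounted dynamic games can be conjectural-variations equilibria rather than Nash equilibria \cite{Dockner1992}, and payoff-based NE seeking can be deceived \cite{Tang2024}.
On the positive side, best-response dynamics are incentive compatible in certain special classes of games \cite{Nisan2011}.
Closest to our design are \cite{Amin2013,Haghtalab2022}, where a seller or a Stackelberg leader postpones his reaction so that a discounting opponent becomes approximately myopic.
We take the idea of a long lag from these works.
A lag alone leaves a residual incentive, and these works do not treat an agent who selects which of his past strategies is seen.
Strategic delay of actions, as opposed to disclosures, is studied for global games in \cite{Park2026}.

In this paper a deviating agent knows all payoff functions, plays whatever he likes, and chooses the age of every message up to a bound $T\le\infty$.
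He cannot disclose a strategy that was never played.
The games are smooth and unconstrained, and the common discount factor $\delta$ is known to the designer.
The main contributions are threefold.
\begin{itemize}
\item For games with contractive best responses, we determine which linear estimation mechanisms are self-enforcing, up to a factor independent of $\delta$ and $T$ (Theorem~\ref{thm1}).
They need a non-minimum-phase zero placed exactly at the discount factor, and a small gain on one circle.
The algorithm of \cite{Jiang2026} never has this zero (Corollary~\ref{cor1}).
\item We design an exponentially convergent algorithm in which, at rest, no unilateral deviation is profitable, even for $T=\infty$.
Away from rest the gain is at most quadratic in the recent error (Theorem~\ref{thm2}).
For contractive best responses, finite $T$ and a longer lag, the NE is reached even when all agents act opportunistically (Theorem~\ref{thm3}).
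\item We find the fastest worst-case rate of a self-enforcing linear mechanism, including its leading constant, for patient agents with large $T$ (Theorem~\ref{thm4}).
The freedom to disclose stale strategies costs a logarithmic factor, and our algorithm is asymptotically optimal.
\end{itemize}
Two classical ideas from control are used: the weighted-sum identity associated with a non-minimum-phase zero \cite{Middleton1991}, and the treatment of gain uncertainty by bounded analytic functions \cite{Khargonekar1985,Ugrinovskii2023}.

Section II formulates the game and the strategic delays.
Section III contains the characterization, the algorithm, its analysis and the limits on the rate.
Section IV concludes.

Notations: $|\cdot|$ is the Euclidean norm, and $\|\s\|=\max_k|s_k|$ for a profile $\s=(s_1,\ldots,s_n)$.
For a sequence $f$ we write $\|f\|_\delta^2=\sum_{t\ge0}\delta^t|f(t)|^2$, with $\|f(t)\|$ in place of $|f(t)|$ for sequences of profiles.
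$Df$ and $D^2f$ are the first and second derivatives of $f$, and $*$ denotes convolution.
The variable $z$ of a transfer function stands for a lag of one stage.

\section{Problem Formulation}

\subsection{Static Game}
There are $n\ge2$ agents.
Agent $i$ chooses $s_i\in\R^{p_i}$ and maximizes a twice continuously differentiable payoff $J_i(\s)$.
Let $\s^*$ be a NE, and fix constants $L\ge1$ and $q\in(0,1)$.

\begin{asp}\label{asp1}
For all $i$, $\s$, $\mathbf u$ and $\mathbf v$, one has $\nabla^2_{s_is_i}J_i(\s)\preceq-\mathbf I$ and
\begin{align*}
|D^2J_i(\s)[\mathbf u,\mathbf v]|\le L\|\mathbf u\|\|\mathbf v\|,\quad |DJ_i(\s^*)[\mathbf u]|\le L\|\mathbf u\|.
\end{align*}
\end{asp}

The concavity modulus $1$ is a normalization of the payoffs.
Each agent $j$ has a response map $\Psi_j$, computed from $J_j$, which assigns a strategy to an estimated profile.

\begin{asp}\label{asp2}
Each $\Psi_j$ and each $D\Psi_j$ is $L$-Lipschitz with respect to $\|\cdot\|$.
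The map $\Psi=(\Psi_1,\ldots,\Psi_n)$ fixes $\s^*$ and is a $q$-contraction in some norm.
\end{asp}

The main case is the best response, $\Psi_j=\BR_j$.
For $L\ge3$, let $\G(q,L)$ be the class of $n$-agent games, with strategies of any dimension, that satisfy both assumptions with $\Psi=\BR$ and with $\|\cdot\|$ as the contraction norm.
After scaling of the payoffs, every game considered in \cite{Jiang2026} lies in such a class.
A second case is a strongly monotone game with bounded, Lipschitz Hessians.
There $\Psi_j(\s)=s_j+\alpha\nabla_{s_j}J_j(\s)$ is a Euclidean contraction for small $\alpha>0$, and no diagonal dominance is needed.

\subsection{Seeking Dynamics With Strategic Delays}
At stage $t$, a disclosure of agent $k$'s strategy is sent toward agent $j$.
It is a strategy that was actually played,
\begin{align}\label{disclose}
y^j_k(t)=s_k\big(t-d_{jk}(t)\big),\quad 0\le d_{jk}(t)\le T,
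\end{align}
where $T\in\{0,1,\ldots,\infty\}$ and $d_{jk}(t)$ is finite.
The receiver cannot verify the extra delay $d_{jk}(t)$.
The disclosure becomes usable after a transmission delay of $\tau\ge1$ stages.

A \emph{linear estimation mechanism} consists of real, absolutely summable sequences $g_{jk}$ that do not depend on the game.
It prescribes
\begin{align}\label{mechanism}
\hat s^j_k(t)=\sum_{u\ge\tau}g_{jk}(u)\,y^j_k(t-u),\quad s_j(t)=\Psi_j(\hat\s^j(t)).
\end{align}
The transfer functions $H_{jk}(z)=\sum_u g_{jk}(u)z^u$ are required to satisfy $H_{jk}(1)=1$, so that constant strategies are estimated correctly.
When $\Psi=\BR$, the entry $\hat s^j_j$ is not used, and pairs $j=k$ are left out of all conditions and maxima below.

A \emph{history} lists the strategies and disclosures of all stages $t<0$.
Histories are bounded and satisfy \eqref{disclose}.
Play is \emph{at rest} if all past strategies equal $\s^*$.
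We write
\begin{align*}
\x(t)&=\s(t)-\s^*,\qquad \hat\x^j(t)=\hat\s^j(t)-\s^*,\\
e(t)&=\max\nolimits_j\|\hat\x^j(t)\|.
\end{align*}

A \emph{plan} of agent $i$ consists of strategies $s_i(t)$, $t\ge0$, with $\|x_i\|_\delta<\infty$, together with all the delays $d_{jk}(t)$, $t\ge0$.
The other agents follow \eqref{mechanism}.
The payoff of the plan is
\begin{align}\label{payoff}
U_i=\sum_{t\ge0}\delta^t\big(J_i(\s(t))-J_i(\s^*)\big),\quad 0<\delta<1,
\end{align}
understood as an upper limit if the series does not converge.
\emph{Obedience} means that agent $i$ also follows \eqref{mechanism} and that there are no extra delays.
Its payoff is denoted by $U_i^o$.

\begin{defi}\label{def1}
A mechanism is \emph{self-enforcing} for a game if, when play is at rest, every plan of every agent $i$ has $U_i\le0=U_i^o$.
\end{defi}

The deviator controls every delay because, on a communication graph, he may also hold back the messages that he relays.
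Our negative results use only the delays of his own disclosures.
The strength of stale disclosure is measured by
\begin{align}\label{Ndef}
N=\sum_{d=0}^T\delta^d\le\min\Big\{T+1,\frac1{1-\delta}\Big\},
\end{align}
the discounted number of times that one strategy can be shown.

\begin{rmk}\label{rmk1}
Consider the algorithm of \cite{Jiang2026} on a connected undirected graph with Laplacian $\mathcal L$, adjacency entries $\alpha_{jk}$, link delay $\tau_0$ and learning rate $\xi>0$.
Suppose that its estimation recursion is stable and that each agent sends the same disclosure to all neighbors.
Taking transforms of that recursion shows that it is a linear mechanism with $\tau=\tau_0+1$ and
\begin{align}\label{sourceH}
H_{jk}(z)=z\Big[\Big(\frac{1-z}{\xi z^{\tau_0}}\mathbf I+\mathcal L+B_k\Big)^{-1}B_k\mathbf 1\Big]_j,
\end{align}
where $B_k=\diag(\alpha_{1k},\ldots,\alpha_{nk})$.
At $z=\delta$, the matrix to be inverted is an irreducible, strictly diagonally dominant $M$-matrix, so its inverse is entrywise positive.
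Hence $H_{jk}(\delta)>0$ for all $j,k$.
\end{rmk}

\section{Design of Self-Enforcing Seeking Algorithm}

\subsection{Conditions on the Estimation Mechanism}
A deviation from the NE costs the deviator only a second-order amount, while the reaction of the others generally changes his payoff at first order.
The next lemma shows that a zero at $\delta$ cancels the first-order term for all plans at once.

\begin{lem}\label{lem1}
Suppose that Assumptions \ref{asp1} and \ref{asp2} hold and that $H_{jk}(\delta)=0$ for all $j,k$.
Fix a history.
Suppose that there are $\kappa\le1/(12L^2)$ and $E\ge0$ such that, for all strategies and delays from stage $0$ on,
\begin{align}\label{smallgain}
\|e\|_\delta\le\kappa\|\x\|_\delta+2E,
\end{align}
also when the sums in the norms are truncated at any finite stage.
Then every plan of agent $i$ satisfies
\begin{align}
\|e\|_\delta&\le2\kappa\|x_i\|_\delta+3E,\label{ebound}\\
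U_i-U_i^o&\le45L^4E^2-\tfrac18\|x_i\|_\delta^2.\label{gainbound}
\end{align}
\end{lem}

{\it Proof}.
Let $a(t)=|x_i(t)|$ and $b(t)=\max_{j\ne i}|x_j(t)|$.
The other agents follow \eqref{mechanism}, so $b(t)\le Le(t)$.
Inserting $\|\x\|_\delta\le\|a\|_\delta+L\|e\|_\delta$ into the truncated form of \eqref{smallgain}, and using $\kappa L\le1/12$, gives \eqref{ebound}.
In particular, all the series below converge absolutely.

Let $M_j=D\Psi_j(\s^*)$.
By Assumption~\ref{asp2},
\begin{align}\label{psiremainder}
|x_j(t)-M_j\hat\x^j(t)|\le\tfrac L2e(t)^2,\quad j\ne i.
\end{align}
Since $\nabla_{s_i}J_i(\s^*)=0$, the functional $DJ_i(\s^*)$ acts only on the components $j\ne i$.
Define
\begin{align*}
\ell(t)=DJ_i(\s^*)\big[(M_j\hat\x^j(t))_{j\ne i}\big],\quad \Lambda=\sum_{t\ge0}\delta^t\ell(t).
\end{align*}
By \eqref{mechanism} and $H_{jk}(1)=1$,
\begin{align}\label{cancel}
\sum_{t\ge0}\delta^t\hat x^j_k(t)=H_{jk}(\delta)\sum_{t\ge0}\delta^t\big(y^j_k(t)-s_k^*\big)+c_{jk},
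\end{align}
where $c_{jk}$ depends only on the disclosures before stage $0$.
As $H_{jk}(\delta)=0$, the number $\Lambda$ is the same for every plan.

Taylor's formula, Assumption~\ref{asp1} and \eqref{psiremainder} give, at every stage,
\begin{align}
J_i(\s)-J_i(\s^*)-\ell&\le\tfrac{L^2}2e^2-\tfrac12a^2+Lab+\tfrac L2b^2\nonumber\\
&\le-\tfrac14a^2+2L^4e^2,\label{stage}
\end{align}
where we used $Lab\le L^2ae\le\frac14a^2+L^4e^2$.
By \eqref{ebound}, $\|e\|_\delta^2\le8\kappa^2\|a\|_\delta^2+18E^2$, and $16L^4\kappa^2\le1/9$.
Summing \eqref{stage} therefore yields
\begin{align}\label{upper}
U_i\le\Lambda-\tfrac18\|a\|_\delta^2+36L^4E^2.
\end{align}

Under obedience $\|\x(t)\|\le Le(t)$, so \eqref{smallgain} gives $\|e\|_\delta\le3E$.
Thus obedience is a plan, and it has the same $\Lambda$.
Taylor's formula and \eqref{psiremainder} now give
\begin{align*}
U_i^o\ge\Lambda-\tfrac L2\|\x\|_\delta^2-\tfrac{L^2}2\|e\|_\delta^2\ge\Lambda-9L^4E^2.
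\end{align*}
Subtracting this from \eqref{upper} proves \eqref{gainbound}. $\hfill\Box$

The two hypotheses of the lemma are also necessary, the second up to a constant.
Let $\gamma_{jk}=\max_{|z|=\sqrt\delta}|H_{jk}(z)|$.

\begin{thm}\label{thm1}
Let the agents best respond to the estimates of a linear mechanism.
\begin{enumerate}
\item[(a)] If the mechanism is self-enforcing for every game in $\G(q,L)$, then for all $j\ne k$,
\begin{align}\label{necessary}
H_{jk}(\delta)=0\quad\text{and}\quad\gamma_{jk}^2\le\frac{22}{q^2N}.
\end{align}
If the inequality fails, then in some scalar quadratic game of $\G(q,L)$ agent $k$ can obtain an arbitrarily large payoff from rest.
\item[(b)] Conversely, if $H_{jk}(\delta)=0$ and $\gamma_{jk}\le1/(12nL^2\sqrt N)$ for all $j\ne k$, then the mechanism is self-enforcing for every game in $\G(q,L)$.
\end{enumerate}
\end{thm}

{\it Proof}.
(a) Relabel the agents so that $(j,k)=(2,1)$, and write $g=g_{21}$ and $H=H_{21}$.
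Take scalar strategies, $J_2=-\frac12s_2^2+qs_1s_2$, and $J_l=-\frac12s_l^2$ for $l\ge3$.
With either choice of $J_1$ below, the game lies in $\G(q,L)$ and $\s^*=\mathbf0$.
From rest one has $s_2=q\,g*y$, where $y=y^2_1$.

First let $J_1=-\frac12s_1^2+s_2$.
Agent $1$ plays $\sigma$ at stage $0$ and $0$ afterwards, without extra delay.
He obtains $U_1=q\sigma H(\delta)-\frac12\sigma^2$, which is positive for some $\sigma$ unless $H(\delta)=0$.

Next let $J_1=-\frac12s_1^2+\frac12s_2^2$, so that
\begin{align}\label{pump}
2U_1=q^2\|g*y\|_\delta^2-\|s_1\|_\delta^2.
\end{align}
If one plan has $U_1>0$, scaling it makes $U_1$ arbitrarily large.
It thus suffices to derive the inequality in \eqref{necessary} from $U_1\le0$ for all plans.

For $\theta\in\R$ and an integer $P\ge1$, let $\phi(t)=\delta^{-t/2}\mathrm e^{-\mathrm i\theta t}$ for $1\le t\le P$ and $\phi(t)=0$ otherwise.
For $1\le t\le P$,
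\begin{align*}
\delta^{t/2}|(g*\phi)(t)|=\Big|\sum_{u<t}g(u)\big(\sqrt\delta\,\mathrm e^{\mathrm i\theta}\big)^u\Big|.
\end{align*}
Consequently
\begin{align}\label{tone}
\liminf_{P\to\infty}P^{-1}\|g*\phi\|_\delta^2\ge|H(\sqrt\delta\,\mathrm e^{\mathrm i\theta})|^2.
\end{align}

If $N<4$, let agent $1$ play $\operatorname{Re}\phi$ or $\operatorname{Im}\phi$ without extra delay.
Adding the two instances of \eqref{pump} gives $q^2\|g*\phi\|_\delta^2\le P$.
Hence $\gamma_{21}^2\le q^{-2}$, which is enough.

If $N\ge4$, put $\beta=\ln(1/\delta)$ and $B=\min\{T,\lfloor1/\beta\rfloor\}$.
Since $1/(1-\delta)\le1+1/\beta$, \eqref{Ndef} gives $B\ge N-2\ge N/2\ge2$.
Also $\delta^{-B}\le\mathrm e$.
Let $P=KB$ and $A_l=\delta^{-(l+1)B/2}$ for $l=0,\ldots,K-1$.
Agent $1$ plays
\begin{align*}
s_1(lB)=A_l,\quad s_1(lB+1)=-A_l,\quad l=0,\ldots,K-1,
\end{align*}
and plays $0$ at all other stages.
Then $\|s_1\|_\delta^2\le2K\delta^{-B}\le2\mathrm eK$.

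At each stage of the block $lB+1\le t\le(l+1)B$, he can disclose either $A_l$ or $-A_l$ with a delay of at most $B\le T$.
At stage $0$ he discloses $s_1(-1)=0$, and after stage $P$ he discloses his current strategy $0$.
By \eqref{pump},
\begin{align}\label{signs}
q^2\|g*y\|_\delta^2\le2\mathrm eK
\end{align}
for every choice of the signs.
The left side is convex in $y$.
So \eqref{signs} holds for every real $y$ that is supported on $\{1,\ldots,P\}$ and satisfies $|y(t)|\le A_l$ on block $l$.
Both $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$ are of this kind, whence $q^2\|g*\phi\|_\delta^2\le4\mathrm eP/B$.
By \eqref{tone},
\begin{align*}
\gamma_{21}^2\le\frac{4\mathrm e}{q^2B}\le\frac{8\mathrm e}{q^2N}\le\frac{22}{q^2N}.
\end{align*}

(b) From rest, \eqref{disclose} gives
\begin{align*}
|y^j_k(t)-s_k^*|^2\le\sum\nolimits_{d=0}^{\min\{T,t\}}\|\x(t-d)\|^2.
\end{align*}
Hence $\|y^j_k-s^*_k\|_\delta\le\sqrt N\|\x\|_\delta$, and Parseval's identity gives $\|\hat x^j_k\|_\delta\le\gamma_{jk}\sqrt N\|\x\|_\delta$.
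Since $e(t)^2\le\sum_{j,k}|\hat x^j_k(t)|^2$, inequality \eqref{smallgain} holds with $\kappa=1/(12L^2)$ and $E=0$.
It holds for truncated sums by causality.
Now apply Lemma~\ref{lem1}. $\hfill\Box$

The second plan in the proof shows what stale disclosure adds.
Two costly strategies, played once, can be replayed to produce a signal of any frequency for about $N$ stages.
The lack of the zero, on the other hand, can be exploited in almost every quadratic game, and by a single late message.

\begin{cor}\label{cor1}
Suppose that the mechanism \eqref{sourceH} of \cite{Jiang2026} converges exponentially under obedience, from every history, in every scalar quadratic game of $\G(q,L)$.
Take such a game in which the best response of some agent depends on $s_i$.
Each of the following holds for all values of the externality vector $\nabla_{\s_{-i}}J_i(\s^*)$ outside a hyperplane.
\begin{enumerate}
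\item[(a)] Agent $i$ has a profitable plan from rest.
\item[(b)] Let $T\ge1$, and let the history be at rest except that $s_i(-1)=s_i^*+\sigma$.
If agent $i$ follows \eqref{mechanism} but delays his stage-$0$ disclosure by one stage, his payoff changes by $c\sigma+O(\sigma^2)$ with $c\ne0$.
\end{enumerate}
\end{cor}

{\it Proof}.
Let $m_{jk}$ be the slope of $\BR_j$ in $s_k$, and let $C$ be the matrix with entries $m_{jk}H_{jk}(\delta)$ and zero diagonal.
Its $i$th column is nonzero by Remark~\ref{rmk1}.

In (a), agent $i$ plays $s_i^*+\sigma$ at stage $0$ and $s_i^*$ afterwards.
From stage $1$ on, this is obedient play in the game where $J_i$ is replaced by $-\frac12(s_i-s_i^*)^2$, so it converges exponentially.
In (b), the late message adds $\sigma$ to one disclosure, and play is obedient from stage $1$ on.

In both cases the plan changes the trajectory by $\sigma\Delta(t)$, where $\Delta$ decays exponentially and does not depend on $\sigma$.
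Let $\mathbf w=\sum_{t\ge0}\delta^t\Delta(t)$.
Summing \eqref{mechanism} gives
\begin{align*}
w_j=C_{ji}(1+\omega)+\sum\nolimits_{k\ne i}C_{jk}w_k,\quad j\ne i,
\end{align*}
where $\omega=0$ in (a) and $\omega=\sum_{k\ne i}C_{ik}w_k$ in (b).
If $\mathbf w_{-i}$ were zero, the $i$th column of $C$ would vanish.
So $\mathbf w_{-i}\ne\mathbf0$.
The payoff changes by $\sigma\nabla_{\s_{-i}}J_i(\s^*)^\top\mathbf w_{-i}+O(\sigma^2)$, and $\mathbf w$ depends only on the slopes $m_{jk}$.
Both claims follow. $\hfill\Box$

\begin{example}\label{ex1}
Consider the duopoly $J_i=s_i(1-s_1-s_2)$, whose NE is $(1/3,1/3)$.
Let firm $1$ keep a constant output $s_1$, so that firm $2$ settles at $s_2=(1-s_1)/2$.
A small one-stage change of $s_1$ is unprofitable only if $1-2s_1-s_2+\frac12s_1H_{21}(\delta)=0$, that is,
\begin{align*}
s_1=1/\big(3-H_{21}(\delta)\big).
\end{align*}
Take $\tau_0=3$ and $\xi=0.08$, as in Example~1 of \cite{Jiang2026}, and $\delta=0.99$.
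On the two-node graph, \eqref{sourceH} gives $H_{21}(\delta)\approx0.796$.
The only constant output that a selfish firm could keep is then $s_1\approx0.454$, closer to the Stackelberg output $1/2$ than to the NE.
If $H_{21}(\delta)=0$, that output is exactly $1/3$.
\end{example}

\subsection{Design of Seeking Algorithm}
We now meet both conditions with two taps.
For an integer lag $m\ge1$, let
\begin{align}\label{estimator}
\hat s^j_k(t)=\frac{y^j_k(t-\tau-m)-\delta^m\,y^j_k(t-\tau)}{1-\delta^m}.
\end{align}
The transfer function $H(z)=z^\tau(z^m-\delta^m)/(1-\delta^m)$ satisfies $H(1)=1$ and $H(\delta)=0$.
A new disclosure first moves the estimate slightly in the wrong direction, and $m$ stages later in the right one.
The two moves have opposite discounted values.

\begin{algorithm}[h]
\caption{Self-enforcing seeking algorithm}
\label{alg}
\begin{algorithmic}[1]
\State Initialization: a history, the discount factor $\delta$, the lag $m$.
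\For{$t=0,1,\ldots$ and each agent $j$}
\State Estimation update: compute $\hat\s^j(t)$ by \eqref{estimator}.
\State Strategy update: play $s_j(t)=\Psi_j(\hat\s^j(t))$.
\State Disclose $s_j(t)$ and relay the disclosures received.
\EndFor
\end{algorithmic}
\end{algorithm}

On a connected graph, $\tau$ can be taken as the largest nominal path delay, with earlier arrivals buffered by the receiver.
Define $W=\tau+m+T$, the recent error
\begin{align*}
\E(t)=\sup\{\|\x(u)\|:\ t-W\le u<t\},
\end{align*}
and $q'=q(1+\delta^m)/(1-\delta^m)$.

\begin{thm}\label{thm2}
Suppose that Assumptions \ref{asp1} and \ref{asp2} hold, that $q'<1$, and that
\begin{align}\label{lagcond}
\delta^m\le\frac1{(13L^2)^2}\min\Big\{1,\frac1{\delta^\tau N}\Big\}.
\end{align}
Then Algorithm~\ref{alg} has the following properties for every history.
\begin{enumerate}
\item[(a)] Under obedience, $\|\x(t)\|=O\big((q')^{t/(\tau+m)}\big)$.
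\item[(b)] Every plan of every agent $i$ satisfies
\begin{align}\label{maingain}
U_i-U_i^o\le\frac{45L^4}{1-\delta}\E(0)^2-\frac18\|x_i\|_\delta^2.
\end{align}
In particular, the algorithm is self-enforcing.
\end{enumerate}
\end{thm}

{\it Proof}.
(a) For $t\ge\tau+m$, all agents hold the same estimate.
In the contraction norm $\|\cdot\|_c$ of Assumption~\ref{asp2}, \eqref{estimator} gives
\begin{align*}
\|\x(t)\|_c\le q'\max\{\|\x(t-\tau)\|_c,\|\x(t-\tau-m)\|_c\},
\end{align*}
and the claim follows by induction.

(b) Put $\eta=\delta^{m/2}\le1/13$ and $E=\E(0)/\sqrt{1-\delta}$.
Let $Y(t)=\max_{j,k}|y^j_k(t)-s^*_k|$ for $t\ge0$, and $Y(t)=0$ for $t<0$.
By \eqref{disclose},
\begin{align*}
Y(t)^2\le\E(0)^2+\sum\nolimits_{d=0}^{\min\{T,t\}}\|\x(t-d)\|^2,
\end{align*}
so that $\|Y\|_\delta\le\sqrt N\|\x\|_\delta+E$.
The disclosures before stage $0$ that enter \eqref{estimator} have errors of at most $\E(0)$.
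Therefore
\begin{align*}
e(t)\le\frac{Y(t-\tau-m)+\eta^2Y(t-\tau)}{1-\eta^2}+\frac{1+\eta^2}{1-\eta^2}\E(0).
\end{align*}
A shift by $u$ stages multiplies $\|\cdot\|_\delta$ by $\delta^{u/2}$.
With $\gamma=\delta^{\tau/2}\eta/(1-\eta)\le1/12$, we obtain
\begin{align*}
\|e\|_\delta\le\gamma\sqrt N\|\x\|_\delta+\Big(\gamma+\frac{1+\eta^2}{1-\eta^2}\Big)E.
\end{align*}
The same estimates hold for truncated sums.
The coefficient of $E$ is less than $2$, and \eqref{lagcond} gives
\begin{align}\label{kappa}
\kappa\triangleq\gamma\sqrt N\le\tfrac{13}{12}\,\eta\sqrt{\delta^\tau N}\le\frac1{12L^2}.
\end{align}
So Lemma~\ref{lem1} applies and yields \eqref{maingain}. $\hfill\Box$

Since $N\le1/(1-\delta)$, a finite lag suffices even when $T=\infty$.
The lag does not depend on $n$ except through $L$ and $q$.
For finite $T$, \eqref{maingain} can be applied from any stage of obedient play, so the incentive to deviate decays at twice the exponent of the error.
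Under the algorithm of \cite{Jiang2026} it generically stays positive at the NE itself.

\begin{rmk}
The restrictions of the model cannot simply be dropped.
If disclosures could be forged, agent $1$ in \eqref{pump} would play $0$, disclose a nonzero signal, and gain under every linear mechanism.
Also, no linear mechanism is self-enforcing on $\G(q,L)$ for a whole interval of discount factors, since \eqref{necessary} would force $H_{jk}\equiv0$.
\end{rmk}

\begin{rmk}
An upper bound on the discount factor still gives an approximate guarantee.
Let an agent have discount factor $\delta'\le\delta$ and deviate from rest under Algorithm~\ref{alg}.
Inequalities \eqref{ebound} and \eqref{upper} remain valid for $\delta'$, with $E=0$, but $\Lambda$ no longer vanishes.
One has $|H(\delta')|\sqrt N\le\kappa\eta$ and $\|\x\|_{\delta'}\le2\|x_i\|_{\delta'}$.
So \eqref{cancel} and the Cauchy--Schwarz inequality give $\Lambda\le\eta\|x_i\|_{\delta'}/(6\sqrt{1-\delta'})$.
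Maximizing \eqref{upper} over $\|x_i\|_{\delta'}$ shows that his average gain $(1-\delta')U_i$ is at most $\delta^m/18$.
\end{rmk}

\subsection{Convergence Analysis of Algorithm~\ref{alg} With Opportunistic Agents}
Away from rest, Theorem~\ref{thm2} leaves a small incentive to deviate.
We next show that acting on it does not prevent convergence.

Call an agent \emph{opportunistic} at stage $t$ if he does the following.
Given the current history, and assuming that the others follow Algorithm~\ref{alg} from now on, he selects a plan whose payoff is within $\zeta\E(t)^2$ of the supremum, where $\zeta=(1-q)^2/64$.
He then plays its first strategy.
Under the conditions of Theorem~\ref{thm2} such a plan always exists, because the supremum is finite and is attained by obedience when $\E(t)=0$.
Exactly optimal plans are included.

\begin{thm}\label{thm3}
Suppose that the game lies in $\G(q,L)$, that $T<\infty$, and that
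\begin{align}\label{lagcond2}
\delta^m\le\frac{(1-q)^2(1-\delta)}{(1200L^4)^2N}.
\end{align}
At each stage, let each agent either follow Algorithm~\ref{alg} or be opportunistic, and let the realized delays in \eqref{disclose} be arbitrary.
Then
\begin{align}\label{oppconv}
\E(t)\le\Big(\frac{1+q}2\Big)^{\lfloor t/W\rfloor}\E(0),\quad t\ge0.
\end{align}
\end{thm}

{\it Proof}.
Condition \eqref{lagcond2} implies \eqref{lagcond} and $q'\le(1+q)/2$.
We show that $\|\x(t)\|\le\frac{1+q}2\E(t)$ at every stage.
This makes $\E$ nonincreasing and gives \eqref{oppconv}.
By time invariance it suffices to treat $t=0$.
Write $\E=\E(0)$ and $E=\E/\sqrt{1-\delta}$, and let $\kappa$ be as in \eqref{kappa}.

The strategy that Algorithm~\ref{alg} prescribes to any agent at stage $0$ has an error of at most $q'\E$.
It remains to treat an opportunistic agent $i$.
Let $\x$ and $e$ now refer to the trajectory of his plan.
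Its payoff is at least $U_i^o-\E^2$.
So \eqref{maingain} gives $\|x_i\|_\delta^2\le368L^4E^2$, and with \eqref{ebound} we obtain
\begin{align}\label{planbounds}
\|x_i\|_\delta\le20L^2E,\qquad\|e\|_\delta\le7E.
\end{align}

Let $\bar s_i$ be his best response to the strategies prescribed to the others at stage $0$.
Then $|\bar s_i-s_i^*|\le q\E$.
Put $v=|\bar s_i-s_i(0)|$.
Consider a second plan that plays $\bar s_i$ at stage $0$ and keeps all later strategies of agent $i$ and all delays.
By strong concavity, it earns at least $v^2/2$ more at stage $0$.

Let $\Delta(t)$ be the difference between the profiles of the two plans, $\hat\Delta^j(t)$ the difference between the estimates, and $f(t)=\max_j\|\hat\Delta^j(t)\|$.
The histories and delays are the same, and the estimator is linear.
Hence the estimate in the proof of Theorem~\ref{thm2} gives $\|f\|_\delta\le\kappa\|\Delta\|_\delta$, also for truncated sums.
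Since $\|\Delta\|_\delta\le v+L\|f\|_\delta$, it follows that
\begin{align}\label{fbound}
\|f\|_\delta\le2\kappa v.
\end{align}

For $t\ge1$, only the other agents' strategies differ.
Assumptions \ref{asp1} and \ref{asp2} give $\|\Delta\|\le Lf$, $\|\x\|\le|x_i|+Le$, and
\begin{align*}
|J_i(\s+\Delta)-J_i(\s)-DJ_i(\s^*)[\Delta]|&\le L(\|\x\|+\|\Delta\|)\|\Delta\|,\\
|\Delta_j-M_j\hat\Delta^j|&\le L(e+f)f.
\end{align*}
Thus the change in the stage payoff differs from $DJ_i(\s^*)[(M_j\hat\Delta^j)_{j\ne i}]$ by at most $L^2(|x_i|+2Le+2Lf)f$.
The discounted sum of this linear term is zero, by \eqref{cancel} and $\hat\Delta^j(0)=\mathbf0$.
By the Cauchy--Schwarz inequality, \eqref{planbounds} and \eqref{fbound}, the second plan loses after stage $0$ at most
\begin{align*}
L^2\|f\|_\delta\big(34L^2E+2L\|f\|_\delta\big)\le68L^4\kappa Ev+\tfrac1{18}v^2.
\end{align*}

The second plan cannot improve on the first by more than $\zeta\E^2$.
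Hence $\frac14v^2\le68L^4\kappa Ev+\zeta\E^2$, which implies
\begin{align*}
v\le272L^4\kappa E+2\sqrt\zeta\,\E.
\end{align*}
By \eqref{kappa} and \eqref{lagcond2}, $\kappa\le13(1-q)\sqrt{1-\delta}/(14400L^4)$.
So each of the two terms is at most $(1-q)\E/4$, and
\begin{align*}
|x_i(0)|\le q\E+v\le\tfrac{1+q}2\E.
\end{align*}
This completes the proof. $\hfill\Box$

\begin{rmk}
The continuation of an optimal plan is optimal.
So Theorem~\ref{thm3} covers a single, fully informed agent who follows an optimal plan against obedient opponents.
In contrast with Example~\ref{ex1}, his own best behavior takes the game to the NE.
\end{rmk}

\subsection{Limits on the Convergence Rate}
The lag in \eqref{lagcond} is long when the agents are patient.
We now show that no linear mechanism avoids this cost.

The \emph{exponent} of a mechanism is the supremum of the numbers $r$ such that obedient best-response play satisfies $\|\x(t)\|=O(\mathrm e^{-rt})$ for every game in $\G(q,L)$ and every history.
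Let $r^*$ be the supremum of the exponents of all linear mechanisms that are self-enforcing for every game in $\G(q,L)$.

\begin{thm}\label{thm4}
(a) One has
\begin{align}\label{rate1}
r^*\le\frac{\ln(1/q)}\tau,\qquad1-\mathrm e^{-2r^*}\le\frac{(1-\delta)(1-q)}{\delta q},
\end{align}
and, if $q^2N>22$,
\begin{align}\label{rate2}
r^*\le\frac{\ln(1/q)\,\ln(1/\delta)}{\ln(q^2N/22)}.
\end{align}
(b) Fix $q$ and $L$.
As $N\to\infty$, uniformly in $n$, $\tau$, $T$ and $\delta$,
\begin{align}\label{sharp}
r^*=(1+o(1))\,\frac{\ln(1/q)}{\max\{\tau,\ \ln N/\ln(1/\delta)\}},
\end{align}
and Algorithm~\ref{alg} attains this value with a suitable lag.
\end{thm}

{\it Proof}.
(a) Take a self-enforcing mechanism with positive exponent, and let $r>0$ be smaller than that exponent.
Put $\rho=\mathrm e^{-r}$ and $F=H_{12}H_{21}$.

We first show that $F$ extends analytically to the disk $|z|<1/\rho$, with $|F|\le q^{-2}$ there.
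Let the strategies lie in $\R^2$, identified with $\mathbb C$.
For $w\in\mathbb C$ with $|w|\le q$, take
\begin{align*}
J_1&=-\tfrac12|s_1|^2+\operatorname{Re}(\overline{s_1}\,ws_2),\\
J_2&=-\tfrac12|s_2|^2+q\operatorname{Re}(\overline{s_2}\,s_1),
\end{align*}
and $J_l=-\frac12|s_l|^2$ for $l\ge3$.
This game lies in $\G(q,L)$, with $\BR_1=ws_2$ and $\BR_2=qs_1$.
Start from the history that is zero except for $s_1(-1)=1$, disclosed without extra delay.
By \eqref{mechanism}, the power series $X_w(z)=\sum_{t\ge-1}s_1(t)z^{t+1}$ satisfies
\begin{align}\label{loop}
X_w(z)\big(1-wqF(z)\big)=1
\end{align}
near $z=0$.
By the choice of $r$, $X_w$ is analytic in $|z|<1/\rho$.

Using \eqref{loop} with $w=q$ extends $F$ meromorphically to this disk, and \eqref{loop} then holds in the disk for every $w$.
Suppose that $F(z_0)$ is finite and $|F(z_0)|\ge q^{-2}$.
Then $w=1/(qF(z_0))$ is admissible and contradicts \eqref{loop}.
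A pole is impossible as well, since $F$ would take such values near it.
This proves the claim.

Next we use that $F(1)=1$, that $F$ has a zero of order at least $2\tau$ at the origin, and that, by Theorem~\ref{thm1}, it has a zero of order at least two at $\delta$.
Divide $q^2F(z/\rho)$ by the corresponding Blaschke factors of the unit disk, apply the maximum principle, and evaluate at $z=\rho$.
This gives
\begin{align*}
q\le\rho^\tau\,\frac{\rho(1-\delta)}{1-\delta\rho^2}.
\end{align*}
Both factors on the right are at most $1$.
Hence $\rho^\tau\ge q$ and $1-\delta\rho^2\le(1-\delta)/q$, which yield \eqref{rate1}.

Finally, Theorem~\ref{thm1} gives $|F|\le22/(q^2N)$ on $|z|=\sqrt\delta$.
By Hadamard's three-circles theorem \cite{Conway1978}, $\ln\max_{|z|=R}|F(z)|$ is a convex function of $\ln R$.
Apply it to the radii $\sqrt\delta$, $1$ and $R\uparrow1/\rho$, and use $F(1)=1$.
This gives
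\begin{align*}
0\le r\ln\frac{22}{q^2N}+\frac12\ln(1/\delta)\,\ln\frac1{q^2},
\end{align*}
which yields \eqref{rate2}.

(b) The upper bound follows from \eqref{rate1} and \eqref{rate2}.
For the lower bound, let $m$ be the least integer such that $\delta^m\ln N$ does not exceed the right side of \eqref{lagcond}.
For large $N$, Theorem~\ref{thm2} applies, and $q'\to q$.
With $\beta=\ln(1/\delta)$,
\begin{align*}
\tau+m\le\max\Big\{\tau,\frac{\ln N}\beta\Big\}+\frac{\ln\ln N+2\ln(13L^2)}\beta+1.
\end{align*}
Since $\beta\le1/(N-1)$, the last two terms are $o(\ln N/\beta)$.
By Theorem~\ref{thm2}(a), the exponent of Algorithm~\ref{alg} is at least $\ln(1/q')/(\tau+m)$.
This proves \eqref{sharp}. $\hfill\Box$

\begin{rmk}
Formula \eqref{sharp} compares the two sources of delay.
To leading order, a transmission delay below $\ln N/\ln(1/\delta)$ costs nothing, because incentives already require waiting that long.
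Above this level, self-enforcement costs nothing, because the first bound in \eqref{rate1} holds without it.
For $T=\infty$, fixed $\tau$ and $\delta\to1$, the optimal exponent is asymptotic to $(1-\delta)\ln(1/q)/\ln\frac1{1-\delta}$.
The proof of the upper bounds uses games with planar strategies.
We do not claim the same constant for the subclass of scalar games.
\end{rmk}

\begin{rmk}
The time scale $1/(1-\delta)$ is not an effect of linearity.
In the first game in the proof of Theorem~\ref{thm1}, let agent $2$ use any rule, possibly nonlinear or time-varying.
Suppose that when agent $1$ switches from rest to a small constant $\sigma>0$, the response satisfies $|s_2(t)-q\sigma|\le C\rho^tq\sigma$, with $C$ and $\rho<1$ independent of $\sigma$.
Then
\begin{align*}
U_1\ge q\sigma\Big(\frac1{1-\delta}-\frac C{1-\delta\rho}\Big)-\frac{\sigma^2}{2(1-\delta)}.
\end{align*}
If this switch is never profitable, letting $\sigma\to0$ gives $1-\rho\le(C-1)(1-\delta)/\delta$.
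In particular $C>1$, so a rule that contracts the tracking error at every stage cannot be self-enforcing in this game.
\end{rmk}

\section{Conclusion}
We studied NE seeking in smooth unconstrained games whose agents choose both what to play and which past strategy to disclose, with a known common discount factor.
A linear estimation mechanism resists such agents, over the class of games with contractive best responses, only if it has a zero at the discount factor and a small gain on one circle.
A two-tap estimator meets both requirements.
It makes obedience exactly optimal at rest, and with a longer lag and finite $T$ it reaches the NE even among opportunistic agents.
Its exponent is asymptotically the best possible among self-enforcing linear mechanisms.

Several questions remain.
Away from rest, our guarantee is a quadratic bound on the gain and not exact incentive compatibility.
Joint deviations of coalitions and constrained strategy sets are not covered.
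It is also open whether nonlinear mechanisms can remove the factor $\ln N$.

\end{document}
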